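# Adaptive Override Control of Unknown Linear Systems under Nonovershooting Constraints: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much must be known about a feedback loop in order to override its unsafe actions without destabilizing it. We consider exponentially stable finite-dimensional linear loops with one unconstrained override input, finitely many one-sided output constraints, and bounded disturbances of unknown size. We construct a single override that measures only the smallest constraint margin. It works whenever the transfer functions from its input to the margins are positive on the nonnegative real axis. The order and relative degrees are unknown, and unstable nonreal zeros are allowed. Up to the sign of the input, the condition is necessary even for an override that knows the model and the future. From every strictly safe initial state, the constraints are never violated. With any positive buffer, the state and input are bounded, the override fades out if the nominal response eventually stays clear of the buffer, and its peak has the optimal worst-case growth exponent. We also apply the design to adaptive strict-feedback loops with regressors of polynomial growth, and extend it to nonovershooting set-point regulation of unknown, possibly unstable, single-input single-output linear plants.

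## 1 Introduction

Many control loops have limits that may be approached from one side only, such as a minimum distance or a stall margin. Nonovershooting control [2] builds such a limit into the tracking design. Override control keeps an existing nominal controller and corrects it when the limit is threatened. The correction is now usually computed from a control barrier function (CBF) [3], whose high-relative-degree form [4] differentiates the constraint along a model of the plant.

Adaptive CBFs reduce the dependence on that model [5, 6]. Fisher, Autenrieb and Annaswamy [7] obtain safety and boundedness at arbitrary relative degree, with measured state and matched parameters in a known compact set. Our starting point is the work of Lyu, Krstic, Lu, Hong and Xie [1] on strict-feedback systems with unmatched parameters. Their violation bound is a tunable multiple of the initial estimation error. Their boundedness theorems concern the override acting alone. Its interaction with a nominal controller is examined by simulation, with the true parameter supplied to that controller.

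This interaction is delicate even for known linear plants. Minimum-phase conditions for CBFs are studied in [8]. Mestres, Mousavi and Ames [9] prove that a positive real zero gives the minimum-norm filter unbounded trajectories. For unstable nonreal zeros, their simulations show both convergence and divergence. Oscillations can persist even when both modes of the filter are stable [10]. These results concern one particular filter. They leave open which failures are forced by the plant, and whether the others can be avoided without a model.

For two-sided error bounds, model-free control is tied to the minimum-phase property. Miller and Davison [11] proved this property necessary and sufficient for arbitrarily good tracking of an unknown linear plant. Funnel control [12], including its recent derivative-free form [13], assumes stable internal dynamics and a known relative degree. The non-minimum-phase design in [14] constructs a new output from plant data.

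We show that one-sided constraints have a different answer: for stable finite-dimensional linear loops with one override input, only the nonnegative real axis matters. If the transfer functions to the margins are positive there, one explicit override provides exact safety and, with a positive buffer, boundedness and recovery of the nominal response (Theorem 1). If they vanish there or differ in sign, no override can always provide safety and boundedness (Theorem 2). Ignorance of the model also leaves the worst-case growth exponent of the peak input unchanged.

Compared to [1, 5–7], the override uses no state, regressor or derivative of the boundary. Compared to [11–13], it allows unstable zeros. Added to the adaptive backstepping law of [1], it gives zero violation for regressors of polynomial growth (Theorem 3). For constant set points and a single output, a variant needs no stabilizing nominal controller (Theorem 4).

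Several ingredients have precedents. That positivity of a Laplace transform on the real axis permits a nonnegative convolution goes back at least to Diamond and Essén [15]. Darbha [16] used the real-zero condition to obtain nonnegative impulse responses for known plants. Switching upon failure follows [11, 17, 18], and our release law is a one-sided low-gain integrator in the spirit of [19]. The contribution is the causal, model-free design and its closed-loop guarantees.

**Notation:** We write $(g*v)(t)=\int_0^t g(t-s)v(s)\,ds$ and $G(s)=\int_0^\infty e^{-st}g(t)\,dt$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_\infty$ the supremum norm. Constants denoted by $C$ may change from line to line. In Sections 3 and 4 they depend only on the impulse responses of the loop.

## 2 Problem Statement

Let a plant be driven by $u=u_0+v$, where $u_0$ is a possibly dynamic nominal controller and $v$ is a scalar override. Our basic model of the resulting loop is
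$$\dot x=Ax+Bv+p(t),\qquad h_i=H_ix-r_i(t),\quad i=1,\dots,q. \tag{1}$$
Here $A$ is Hurwitz, the bounded signal $p$ collects commands and disturbances, and the boundaries $r_i$ are bounded and Lipschitz. All of these are unknown, as is the dimension of $x$. The override measures only
$$h(t)=\min_i h_i(t)$$
and must keep it positive.

We work with the input-output form
$$h_i=d_i+g_i*v, \tag{2}$$
where $d_i$ is the margin that the nominal controller would produce alone. We call $d$ *admissible* if $d_i(0)>0$ for all $i$ and, for some unknown $L\ge1$, each $d_i$ is bounded by $L$ and is $L$-Lipschitz. Every strictly safe initial state of (1) gives an admissible $d$. We call the loop *finite-dimensional* if $g_i(t)=H_ie^{At}B$.

Let $\Gamma_i(t)=\int_0^tg_i$, extended by zero to $t<0$, and let $\Gamma=\min_i\Gamma_i$.

**Assumption 1.** The $g_i$ are measurable and, for some unknown $K,\sigma>0$,
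$$|g_i(t)|\le Ke^{-\sigma t}. \tag{3}$$

**Assumption 2.** For some unknown $\omega\in(0,1]$ and $\kappa>0$, each $g_i$ is nonnegative on $[0,2\omega]$ and
$$\Gamma(t)\ge e^{-\kappa/t},\qquad 0<t\le\omega. \tag{4}$$

The structural condition of this paper is
$$G_i(s)>0\quad\text{for all real } s\ge0 \text{ and all } i. \tag{5}$$

**Remark 1.** For (1), Assumption 1 is automatic and Assumption 2 follows from (5). Indeed, the first nonzero Markov parameter of each $G_i$ is then positive. Hence $g_i\ge0$ near zero and, for small $\omega$ and some $\gamma>0$,
$$\Gamma(t)\ge\gamma t^n,\qquad 0<t\le\omega, \tag{6}$$
where $n$ is the largest relative degree.

Fix a buffer $\delta\ge0$ and a tolerance $\eta>0$ with $\delta+\eta\le1$. We seek one causal law $h\mapsto v\ge0$ with the following properties for every admissible $d$.

- **(P1) Safety.** The solution exists on $[0,\infty)$, switches finitely often on bounded intervals, and satisfies $h(t)>0$ for all $t$.
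- **(P2) Boundedness.** If $\delta>0$, then $\|v\|_\infty<\infty$ and $\inf h>0$. The bounds depend only on the $g_i$, on $L$, and on $b_0=\min\{h(0),\delta\}$.
- **(P3) Recovery.** If $\liminf_{t\to\infty}d_i(t)>\delta$ for all $i$, then $v\to0$ and $h_i-d_i\to0$. If $d_i(t)>\delta+\eta$ for all $i$ and $t$, then $v\equiv0$.
- **(P4) Least constant correction.** Suppose that, for some $T,M,\sigma'>0$ and all $i$,
$$|d_i(t)-d_i(t-T)|\le Me^{-\sigma't},\qquad t\ge T. \tag{7}$$
Then $v$ is bounded and converges to
$$v^*=\max\Big\{0,\ \max_i\frac{\delta-\liminf_{t\to\infty}d_i(t)}{G_i(0)}\Big\}. \tag{8}$$

**Remark 2.** In (1), a bounded $v$ gives a bounded state. Condition (7) holds when $p$ and the $r_i$ are constant or have a common period, and $v^*$ is the least nonnegative constant input that gives $\liminf h\ge\delta$. As a special case, take $h=y-r$, constant $p$ and $r$, and $\delta=0$. If the nominal output tends to $y_r$, then (P1) and (P4) give $y(t)>r$ and $y(t)\to\max\{y_r,r\}$.

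## 3 Override Module Design

A large positive input raises every margin at first. Later, lightly damped poles or unstable zeros may turn it into a large negative excursion. We therefore need inputs whose effect stays positive for all time.

For integers $j\ge1$, called *levels*, define
$$w_j(\tau)=\big(1+\min\{\tau,j^2\}\big)^j,\qquad a_j=e^{j^3},\qquad P_j=a_j(1+j^2)^j, \tag{9}$$
and put $P_0=1$. Thus $P_j$ is the peak of $a_jw_j$. Since $\ln(1+j^2)\le j$,
$$P_j\le e^{j^3+j^2},\qquad P_{j-1}\le e^{-j^2}a_j. \tag{10}$$

The growth rate $\lambda=\dot w_j/w_j$ decreases gradually from $j$ towards zero. For large $j$, the response is therefore close to $G_i(\lambda)w_j$ once $\lambda$ is moderate. This is why only real arguments of $G_i$ matter. The next lemma is a uniform version of the positivity principle in [15, 16].

**Lemma 1.** Under Assumptions 1–2 and (5), there is $j_0$ such that
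$$(g_i*w_j)(\tau)\ge\tfrac12\Gamma(\min\{\tau,\omega\}) \tag{11}$$
for all $j\ge j_0$, all $\tau\ge0$ and all $i$.

**Proof.** Write $g=g_i$ and $w=w_j$. For $\tau\le2\omega$, (11) follows from $g\ge0$ and $w\ge1$.

For $\tau>2\omega$, set $\lambda=j/(1+\tau)$ if $\tau\le j^2$, and $\lambda=0$ otherwise. Fix $\Lambda>0$ with $e^{-\Lambda\omega}K/\sigma\le\Gamma(\omega)/2$.

Suppose $\lambda>\Lambda$. Then $\dot w/w\ge\Lambda$ on $(0,\tau)$, so $w(\tau-s)\le e^{-\Lambda\omega}w(\tau-\omega)$ for $2\omega\le s\le\tau$. Also, $w(\tau-s)\ge w(\tau-\omega)$ for $s\le\omega$. Discarding the nonnegative contribution of $[\omega,2\omega]$ gives
$$(g*w)(\tau)\ge w(\tau-\omega)\big[\Gamma(\omega)-e^{-\Lambda\omega}K/\sigma\big]\ge\Gamma(\omega)/2 .$$

Suppose $\lambda\le\Lambda$. Then $\tau\ge\min\{j/\Lambda-1,j^2\}$, which tends to infinity with $j$. Let $\rho(s)=w(\tau-s)/w(\tau)$ for $s\le\tau$ and $\rho(s)=0$ otherwise, so that $0\le\rho\le1$. For $s$ in a fixed compact set and large $j$,
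$$\rho(s)=(1-\lambda s/j)^j\ \text{ if }\tau\le j^2,\qquad \rho(s)\ge1-s/j\ \text{ if }\tau>j^2 .$$
Thus $\rho(s)-e^{-\lambda s}\to0$ as $j\to\infty$, uniformly in these $\tau$ and $s$. Since $g$ is integrable,
$$\frac{(g*w)(\tau)}{w(\tau)}-G(\lambda)\to0$$
uniformly in these $\tau$. By (5), $G$ has a positive minimum on $[0,\Lambda]$. Moreover, $w(\tau)\ge2^j$ once $\tau\ge1$. This proves (11) for large $j$. □

## 4 Adaptation Scheme for Safety and Recovery

The index $j_0$ and the required amplitude are unknown. We now adapt the level online and withdraw the override slowly after each intervention.

### 4.1 Push and Release

The scheme has a level $j$, an alarm counter $k$, a clock $\tau$ with $\dot\tau=1$, and two modes. It starts in release mode with $j=k=1$, $\tau=0$ and $v=0$.

**Release.** Let $m(t)$ be the minimum of $h$ since the midpoint of the latest push, or since time zero if there has been no push. Apply
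$$\dot v=-\frac1k\min\{1,\ v,\ m-\delta\}. \tag{12}$$
An *alarm* occurs as soon as
$$h\le\delta+\eta e^{-\tau/\sqrt k}. \tag{13}$$
At an alarm, increase $k$ by one and begin a push.

**Push.** Reset $\tau$ to zero, store the current value $b$ of $h$, and put $D=(j+k)^4$. Apply $v=a_jw_j(\tau)$ for $0\le\tau\le2D$. The push *fails* as soon as
$$\tau<D\ \text{ and }\ h\le\frac{j}{j+1}\,b,\qquad\text{or}\qquad \tau\ge D\ \text{ and }\ h\le\delta+\eta. \tag{14}$$
At a failure, increase $j$ by one and begin a new push. If no failure has occurred by $\tau=2D$, enter release mode with $v$ and $\tau$ unchanged.

The right side of (12) is causal and Lipschitz in $v$ for the supremum norm, so each release has a unique solution. During release, $m>\delta$, and $v$ is nonnegative and nonincreasing. At all times $v\le P_j$ for the current level $j$.

An *episode* is a maximal sequence of consecutive pushes. It starts with $h>\delta$, unless it starts at time zero. Within an episode $v$ is nondecreasing, and each push starts with $b\le1$. If the episode starts with $h\ge b_*>0$, multiplying the factors in (14) shows that its push of level $j$ satisfies
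$$b\ge b_*/j,\qquad h\ge b_*/(j+1)\ \text{ throughout the push}. \tag{15}$$
Safety therefore reduces to bounding the level.

### 4.2 Boundedness of the Level

Set $v=0$ for $t<0$ and define
$$Y(t)=\int_{[0,t]}e^{-\sigma(t-s)}\,|dv(s)| .$$
Since $(g_i*v)(t)=\int\Gamma_i(t-s)\,dv(s)$, (3) gives
$$|g_i*v-G_i(0)v|\le\frac K\sigma Y,\qquad \Big|\frac d{dt}(g_i*v)\Big|\le KY\ \text{ a.e.} \tag{16}$$
These inequalities hold for any input of locally bounded variation.

Let $Q_1$ be the initial release. For $k\ge2$, let $Q_k$ run from the midpoint of the successful push with counter $k$ up to, but excluding, the next alarm.

**Lemma 2.** Let Assumption 1 and (5) hold.

(i) There are numbers $\epsilon_k\to0$, depending only on $\sigma$, such that $Y\le\epsilon_k$ on $Q_k$.

(ii) If an episode starts at $t_a$, then
$$h_i(t)=f_i(t)+\int_{t_a}^tg_i(t-s)v(s)\,ds,\qquad t\ge t_a, \tag{17}$$
where $f_i$ is bounded by $C_0L$ and is $C_0L$-Lipschitz. The constant $C_0\ge1$ depends only on the $g_i$.

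**Proof.** (i) Suppose the episode with counter $k$ ends at level $j$. The variation of $v$ in this episode is at most $2P_j$, including the initial jump. All of it occurs at least $D-j^2\ge D/2$ time units before $Q_k$. On $Q_k$ we have $|\dot v|\le1/k$. We may therefore take $\epsilon_1=0$ and
$$\epsilon_k=e^{-\sigma}\epsilon_{k-1}+2\sup_{j\ge1}e^{j^3+j^2-\sigma(j+k)^4/2}+\frac1{\sigma k}.$$
The last two terms tend to zero, and so does $\epsilon_k$.

(ii) At the alarm, some $h_i$ is at most $1$. By (16), part (i) and $G_i(0)>0$, we get $v(t_a^-)\le CL$. Put $f_i=d_i+g_i*(v\mathbf 1_{[0,t_a)})$. For $t\ge t_a$, the truncated input is zero and its functional $Y$ is at most $Y(t_a^-)+v(t_a^-)\le CL$. Applying (16) to this input proves the claim. □

**Lemma 3.** Let Assumptions 1–2 and (5) hold. Suppose a push of level $J$ fails in an episode that starts with $h\ge b_*$, where $0<b_*\le1$. Then $J$ is bounded in terms of the $g_i$, $L$ and $b_*$. If (6) holds, then
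$$P_{J+1}\le R\exp\big(C(1+\ln R)^{2/3}\big),\qquad R=L^n/b_*^{\,n-1}.$$

**Proof.** Put $\tau_j=2\kappa/j^2$. Enlarge $j_0$ so that
$$\sum_{j\ge j_0}\tau_j\le\omega,\qquad \tfrac12e^{j_0^2/2}\ge C_0+K/\sigma+2 .$$
Let $j_1$ be the least $j\ge j_0$ with $P_{j-1}\ge L$. Either $j_1=j_0$ or $(j_1-2)^3\le\ln L$. Hence
$$\ln P_{j_1}\le\ln L+C(1+\ln L)^{2/3}. \tag{18}$$
Since $R\ge L$, this settles the case $J<j_1$. Assume $J\ge j_1$, and let $t_j$ denote the start of the push of level $j$ in the episode.

We first show that high levels can only fail quickly. Let $j\ge j_1$ and $\tau\ge\tau_j$. By (17), (11), (4) and (10),
$$h_i(t_j+\tau)\ge-C_0L-\frac K\sigma P_{j-1}+\frac{a_j}2e^{-j^2/2}\ge2P_{j-1}\ge2$$
as long as that push lasts. It can therefore fail only before $\tau_j$, through the first condition in (14).

Let $t'$ be the start of the first push in the episode with level at least $j_1$. Let $t=t_J+\tau$ be the failure time of level $J$. The preceding paragraph gives $t-t'\le\omega$. The input $\bar v=v\mathbf 1_{[t_a,\infty)}$ is nondecreasing up to $t$, and $\bar v(t'^-)\le P_{j_1-1}$. From (17),
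$$h_i(t)-h_i(t_J)=f_i(t)-f_i(t_J)+\int_{[t_a,t)}\big[\Gamma_i(t-s)-\Gamma_i(t_J-s)\big]\,d\bar v(s).$$
The bracket is at least $-K\tau$ for $s<t'$ and is nonnegative for $s\ge t'$. At $s=t_J$ it is at least $\Gamma(\tau)$, and by (10) the jump of $\bar v$ there is at least $a_J/2$.

Choose $i$ with $h_i(t)=h(t)$. By (14)–(15), the left side is at most $-b_*/(2J^2)$. With $L_1=C_0L+KP_{j_1-1}$, we obtain
$$L_1\tau\ge\frac{b_*}{2J^2}+\frac{a_J}2\Gamma(\tau). \tag{19}$$
In particular $1/\tau\le2L_1J^2/b_*$. Then (4) and (19) give
$$J^3\le\ln(2L_1)+2\kappa L_1J^2/b_*,$$
which bounds $J$.

Under (6), inequality (19) gives instead
$$a_J\le\frac{2L_1}{\gamma}\Big(\frac{2L_1J^2}{b_*}\Big)^{n-1}.$$
Taking logarithms and using (18),
$$J^3\le\ln R+C(1+\ln R)^{2/3}+2n\ln J .$$
Thus $J\le C(1+\ln R)^{1/3}$. The claim follows from $\ln P_{J+1}\le J^3+11J^2$. □

### 4.3 Closed-Loop Properties

The last ingredient says that a sufficiently slow release raises no further alarm. Its proof is in Appendix A.

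**Lemma 4.** Under Assumptions 1–2, (5) and (7), only finitely many alarms occur.

**Theorem 1 (Universal Override).** For every loop (2) satisfying Assumptions 1–2 and (5), and every admissible $d$, the scheme of Section 4.1 has properties (P1)–(P4). If $\delta>0$ and (6) holds, then
$$\|v\|_\infty\le R\exp\big(C(1+\ln R)^{2/3}\big),\qquad R=L^n/b_0^{\,n-1}, \tag{20}$$
where $C$ depends only on the $g_i$. In particular, for the loop (1), condition (5) is the only hypothesis needed on the $g_i$.

**Proof.** By Lemma 3, each episode contains finitely many pushes. Its last push takes $2D\ge1$ time units, so switching times cannot accumulate. We have $h>\delta$ during release and (15) during pushes. This proves (P1).

If $\delta>0$, every episode starts with $h\ge b_0$. Lemma 3 then bounds the level uniformly in time. Together with $v\le P_j$ and (15), this proves (P2) and (20).

We next show that $v\to v^*$ whenever there are finitely many alarms. In the final release, $v$ decreases to some $v_\infty\ge0$, and $h_i-d_i\to G_i(0)v_\infty$. Since $h>\delta$, we have $v_\infty\ge v^*$. If $v_\infty>v^*$, then $\liminf h>\delta$. As $h$ is continuous and exceeds $\delta$ on the final interval $Q_k$, it follows that $\inf m>\delta$. Then (12) keeps $\dot v$ below a negative constant, which is impossible. With Lemma 4, this proves (P4).

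For (P3), suppose that $\liminf d_i>\delta$ for all $i$ and that infinitely many alarms occur. At the alarm ending $Q_k$, $k\ge2$, the clock satisfies $\tau\ge k$. Hence (13), (16) and $v\ge0$ give
$$\min_id_i-\frac K\sigma\epsilon_k\le h\le\delta+\eta e^{-\sqrt k}.$$
This is impossible for large $k$. Thus $v\to v^*=0$. Finally, if all $d_i>\delta+\eta$ at all times, the first alarm never occurs. □

**Remark 3.** The theorem does not promise a mild transient. Pushes can be large and long, and $C$ in (20) can be very large. The clock and the alarm counter need not be bounded. Unlike a minimum-norm filter, the scheme is not pointwise minimal. Under (7) it approaches the least constant correction and does not follow a moving boundary.

### 4.4 Necessity of the Conditions

**Theorem 2 (Converse).** Let Assumption 1 hold.

(i) Suppose that for every admissible $d$ some bounded input $v$, of arbitrary sign and not necessarily causal, gives $h\ge0$. Then (5) holds either for $(G_i)$ or for $(-G_i)$.

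(ii) Suppose $\int_0^t|g_1|\le ct^n$ for $t\le2$, and let $0<b\le1\le L$. There is an admissible $d$, with constant $L$ and $h(0)=b$, for which every input giving $h\ge0$ satisfies
$$\|v\|_\infty\ge\frac{L^n}{2^nc\,b^{n-1}}.$$

(iii) Suppose in addition that $q=1$ and $n\ge2$. Let a deterministic causal law produce locally bounded inputs, keep $h\ge0$ for all admissible $d$, and give $v\to0$ whenever $\liminf d_1>0$. Then $v$ is unbounded for some admissible $d$.

**Proof.** (i) We use the classical interpolation argument for real zeros [20]. Take $d_i=(1+M)e^{-t}-M$ with $M>0$, and let $\hat v$ be the Laplace transform of a bounded safe input. Transforming $h_i\ge0$ gives
$$G_i(s)\,s\hat v(s)\ge\frac{M-s}{s+1}>0,\qquad 0<s<M .$$
So the numbers $G_i(s)$ are nonzero and have a common sign. Since $|s\hat v(s)|\le\|v\|_\infty$, letting $s\to0$ shows that $G_i(0)\ne0$. Now use the continuity of the $G_i$ and the fact that $M$ is arbitrary.

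(ii) Take $d_i=\max\{b-Lt,-L\}$. At $t=2b/L$ we have $d_1=-b$. Safety requires $c(2b/L)^n\|v\|_\infty\ge b$.

(iii) We construct $d_1$ in stages $l=1,2,\dots$, starting from $d_1(0)=1$. In stage $l$, move $d_1$ to $1/l$ at unit speed and hold it there for at least one time unit. If it were held forever, $v$ would tend to zero. We can therefore hold it until
$$K\int_0^te^{-\sigma(t-s)}|v(s)|\,ds\le\frac1{2l}.$$
Then lower it to $-1/l$ at unit speed. Safety at the end of this descent forces $c(2/l)^n\sup|v|\ge1/(2l)$. By causality, all these bounds hold for the resulting admissible $d_1$. They diverge because $n\ge2$. □

**Corollary 1.** For a finite-dimensional loop with Hurwitz $A$, and any $\delta>0$, the following are equivalent:

(a) Every admissible $d$ can be kept safe by some bounded input, chosen with knowledge of the model and the future.

(b) The $G_i$ have no zeros in $[0,\infty)$ and have a common sign there.

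(c) The scheme of Section 4.1 achieves (P1)–(P4) for every admissible $d$, after possibly reversing the sign of the override input.

Thus the direction in which to push is the only prior information needed. By Theorem 2(ii), the bound $R^{1+o(1)}$ in (20) has the optimal exponent as $R\to\infty$, although the scheme does not know $n$. By Theorem 2(iii), the positive buffer in (P2) cannot be dropped in general.

**Example 1.** Consider
$$G(s)=\frac{(s-1)^2+\mu}{(s+1)^{n+2}} .$$
For $\mu>0$ the zeros $1\pm\mathrm i\sqrt\mu$ are unstable, yet Theorem 1 applies for every $n\ge1$. For $\mu\le0$ there is a positive real zero, and some admissible $d$ cannot be kept safe by any bounded input.

**Example 2.** A rod heated at one end and measured at its insulated end has $G(s)=1/\cosh\sqrt s$, which has no finite relative degree. Its impulse response is the density of a Brownian exit time. It is nonnegative, satisfies (3), and has $\Gamma(t)\ge\operatorname{erfc}(1/(2\sqrt t))$. Hence the same override achieves (P1)–(P4).

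## 5 Extensions to Nonlinear and Unstable Plants

### 5.1 Application to Strict-Feedback Systems

Consider the plant of [1],
$$\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i)^{\mathrm T}\theta,\quad 1\le i\le n,\qquad x_{n+1}=u,\quad h=x_1-r(t), \tag{21}$$
with an arbitrary unknown constant vector $\theta$. Assume that the $\varphi_i$ are smooth and that they and their derivatives are polynomially bounded. Let $r$ be bounded and Lipschitz. Let the command $y_r$ and its first $n$ derivatives be known and bounded.

As nominal controller, we use the backstepping law of [1] with unit gains, aimed at $y_r$. Set $\alpha_0=0$ and
$$z_i=x_i-\alpha_{i-1}-y_r^{(i-1)},\qquad \psi_i=\varphi_i-\sum_{l<i}\frac{\partial\alpha_{i-1}}{\partial x_l}\varphi_l,\qquad s_i=1+|\psi_i|^2+\Big|\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\Big|^2,$$
$$\alpha_i=-s_iz_i-\psi_i^{\mathrm T}\hat\theta+\sum_{l<i}\Big(\frac{\partial\alpha_{i-1}}{\partial x_l}x_{l+1}+\frac{\partial\alpha_{i-1}}{\partial y_r^{(l-1)}}y_r^{(l)}\Big),\qquad u_0=\alpha_n+y_r^{(n)}.$$

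The estimate comes from a swapping identifier of the type in [1, 21]. With $F=[\varphi_1\ \cdots\ \varphi_n]$ and $\ell=1+|F|^2$, let
$$\dot\Omega=-\ell\Omega+F,\qquad \dot\chi=\ell(x-\chi)+(x_2,\dots,x_n,u)^{\mathrm T},\qquad \dot{\hat\theta}=\Omega(x-\chi-\Omega^{\mathrm T}\hat\theta),$$
where $\Omega(0)=0$ and $\chi(0)=x(0)$.

**Theorem 3 (Strict Feedback).** Under these assumptions, apply $u=u_0+v$ to (21), with $v$ from Section 4.1. For every $\theta$, $\hat\theta(0)$ and $x(0)$ with $h(0)>0$:

(i) Property (P1) holds.

(ii) If $\delta>0$, then $x,u,\hat\theta,\Omega,\chi$ are bounded and $\inf h>0$.

(iii) If $\liminf(y_r-r)>\delta>0$, then $v\to0$ and $x_1-y_r\to0$.

**Proof.** Constants may now depend on the problem data, but not on $v$. Put $\tilde\theta=\theta-\hat\theta$ and $E=|\tilde\theta(0)|$. The identifier satisfies $x-\chi=\Omega^{\mathrm T}\theta$, and $|F|\le\ell/2$ gives $|\Omega|\le1/2$. Since $\frac d{dt}|\tilde\theta|^2=-2|\Omega^{\mathrm T}\tilde\theta|^2$, both $|\tilde\theta|$ and $|\dot{\hat\theta}|$ are at most $E$, and $\Omega^{\mathrm T}\tilde\theta$ is square integrable.

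With $z_{n+1}=v$, the error system is
$$\dot z_i=-s_iz_i+z_{i+1}+p_i,\qquad p_i=\psi_i^{\mathrm T}\tilde\theta-\frac{\partial\alpha_{i-1}}{\partial\hat\theta}\dot{\hat\theta},\qquad |p_i|\le Es_i. \tag{22}$$
Since $s_i\ge1$ and $v\ge0$, downward induction on $i$ gives
$$-C\le z_i(t)\le C+\sup_{[0,t]}v. \tag{23}$$
So there is no finite escape while $v$ is bounded. Write $\bar z_i=(z_1,\dots,z_i)$. Polynomial growth, (22) and (23) give an exponent $\nu$ with
$$\dot z_i\ge-C(1+|\bar z_i|)^\nu,\qquad z_{i+1}\le\dot z_i+C(1+|\bar z_i|)^\nu. \tag{24}$$

We claim that if $|z_1|\le X$ on an interval of length $1/X$, with $X\ge1$, then at some point of that interval $v$ is bounded by a fixed polynomial in $X$.

Suppose $|\bar z_i|\le X$ on an interval of length $1/X$. Its right half contains a time $\bar t$ with $\dot z_i(\bar t)\le4X^2$. By (24),
$$z_{i+1}(\bar t)\le X_1:=4X^2+C(1+X)^\nu .$$
For $i=n$ this is the claim. For $i<n$, we have $\dot z_{i+1}\ge-X_2:=-C(2+X+X_1)^\nu$ at those times in the interval when $X_1\le z_{i+1}\le X_1+1$. Hence $z_{i+1}\le X_1+1$ during the time $\min\{1/(2X),1/X_2\}$ preceding $\bar t$. With (23), the hypothesis now holds for $i+1$, with $X$ replaced by a polynomial in $X$. The claim follows by induction.

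While $0<h\le2$, we have $|z_1|\le C$ and $\dot h\ge-C$. Suppose a push of level $j$ fails in an episode starting with $h\ge b_*$. By (14)–(15), it lasts at least $b_*/(Cj^2)$. Since $h\le1$ at the failure, $h\le2$ on a final part of the push of length at least $b_*/(Cj^2)$. Throughout the push, $v\ge e^{j^3}$. The claim therefore bounds $e^{j^3}$ by a polynomial in $j^2/b_*$, which bounds $j$. Parts (i) and (ii) follow as in Theorem 1.

For (iii), let $\varepsilon=\Omega^{\mathrm T}\tilde\theta$. Its derivative is $-\ell\varepsilon+F^{\mathrm T}\tilde\theta-\Omega^{\mathrm T}\Omega\varepsilon$, which is bounded and uniformly continuous by (ii). Barbalat's lemma gives $\varepsilon\to0$ and then $\dot\varepsilon\to0$. Hence $\dot{\hat\theta}\to0$, $F^{\mathrm T}\tilde\theta\to0$ and $p_i\to0$.

Downward induction in (22) now gives $\liminf z_i\ge0$, so $\liminf h>\delta$. The alarm ending $Q_k$, $k\ge2$, requires $h\le\delta+\eta e^{-\sqrt k}$, so the alarms stop. In the final release $\inf m>\delta$, and (12) gives $v\to0$. Then (22) gives $z\to0$. □

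### 5.2 Nonovershooting Regulation without a Nominal Controller

Consider
$$\dot x=Ax+Bu,\qquad h=Hx-r, \tag{25}$$
with scalar $u$ and $h$, constant $r$, $H\ne0$, $(A,B)$ stabilizable and $(H,A)$ detectable. Let $\Delta(s)=\det(sI-A)$ and $N(s)=H\operatorname{adj}(sI-A)B$. The roots of $N$ are the invariant zeros.

We combine Lemma 1 with a search in the manner of [17]. List all triples $(R_c,S_c,\varsigma)$ in which $R_c,S_c$ are polynomials with rational coefficients, $R_c$ is monic and nonconstant, $\deg S_c<\deg R_c$, and $\varsigma=\pm1$. Let each triple occur infinitely often. Stage $j$ starts at time $t_j$, with $t_1=0$, and applies the $j$th compensator
$$R_c(d/dt)\,u=-S_c(d/dt)\,h+\varsigma v .$$
It is realized in observer canonical form, with its state $\xi$ reset to zero. Set $\tau=t-t_j$ and
$$b=\min\{1,h(t_j)\},\qquad X=1+\sup_{[0,t_j]}(|u|+|h|),\qquad \Pi=e^{jX/b}(1+j^2)^j .$$
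Use $v=e^{jX/b}w_j(\tau)$ until $\tau=j^2+\Pi$, and $\dot v=-\min\{1,h\}/j$ afterwards. The stage ends as soon as
$$h\le\tfrac12be^{-\tau/\sqrt j}\qquad\text{or}\qquad |h|+|\xi|+|v|\ge(j+1)\Pi. \tag{26}$$

**Theorem 4 (Universal Regulation).** If $N$ has no root in $[0,\infty)$, then for every $r$ and $x(0)$ with $h(0)>0$ this controller uses finitely many stages, keeps $x,u,\xi,v$ bounded, and gives $h(t)>0$ and $h(t)\to0$. If $N$ has such a root, then for some $r$ and $x(0)$ with $h(0)>0$, no input keeps $h\ge0$ with $x$ bounded.

**Proof.** Suppose $N$ has no such root. An observer-based stabilizer, with coefficients approximated by rationals, makes $R_c\Delta+S_cN$ Hurwitz. For one choice of $\varsigma$, the transfer function $G=\varsigma N/(R_c\Delta+S_cN)$ from $v$ to $h$ satisfies (5). We show that a stage using this triple never ends if $j$ is large. Constants may depend on the triple, the plant, $r$ and $x(0)$.

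Detectability gives $|x(t_j)|\le CX$. Within the stage we therefore have $h=d+g*v$, with
$$d(0)\ge b,\qquad |d|\le CX,\qquad |\dot d|\le CXe^{-\sigma\tau}.$$
By Lemma 1, $h>b/2$ for $\tau<\tau_0:=b/(2CX)$. For $\tau_0\le\tau\le j^2+\Pi$, (11) and (6) give
$$h\ge\tfrac12\gamma e^{jX/b}\min\{\tau_0,\omega\}^n-CX .$$
For large $j$ this is at least $1$, uniformly in $X\ge1\ge b$.

Now measure time $t$ from $\tau=j^2+\Pi$. Since $\Pi\ge\max\{X,e^j\}$, (16) gives
$$\dot h(t)\ge-\beta_je^{-\sigma t}-\frac Kj\int_0^te^{-\sigma(t-s)}h(s)\,ds,\qquad \beta_j=C\sup_{\Pi\ge e^j}\Pi e^{-\sigma\Pi}\to0 .$$
As long as $\dot h\ge-\sigma h/2$, we have $h(s)\le e^{\sigma(t-s)/2}h(t)$ for $s\le t$, and $h(t)\ge e^{-\sigma t/2}$. Hence
$$\dot h/h\ge-\beta_je^{-\sigma t/2}-2K/(\sigma j).$$
For large $j$ the right side exceeds $-\sigma/4$, so the estimate holds initially and persists by continuity. Integration gives $h>\frac12e^{-t/\sqrt j}$ for large $j$. The first condition in (26) is therefore never met.

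In this phase $Y\le C$, so $h>0$ and (16) give $v\ge-CX$. Thus $|v|\le C\Pi$ throughout the stage. Stability of the loop gives $|h|+|\xi|+|v|\le C\Pi$, which excludes the second condition for large $j$.

Consequently there is a last stage, whichever triple it uses. By (26), $h$ is always positive and $h,\xi,v,u$ are bounded. Detectability bounds $x$, and hence $\dot h$. Boundedness of $v$ gives $\int^\infty\min\{1,h\}\,dt<\infty$, so $h\to0$.

Conversely, let $N(s_0)=0$ with $s_0\ge0$. The Rosenbrock matrix is then singular at $s_0$. By stabilizability, a left null vector can be scaled so that
$$\zeta^{\mathrm T}(s_0I-A)=H,\qquad \zeta^{\mathrm T}B=0 .$$
Since $H\ne0$, we have $\zeta\ne0$, and stabilizability gives $\zeta^{\mathrm T}A\ne0$. We can thus choose $x(0)$ and $r$ with $s_0\zeta^{\mathrm T}x(0)<r<Hx(0)$.

Put $\phi=s_0\zeta^{\mathrm T}x-r$. If $h\ge0$, then $\frac d{dt}\zeta^{\mathrm T}x=\phi-h\le\phi$ and $\dot\phi\le s_0\phi$. Hence $\phi\le\phi(0)<0$, and $\zeta^{\mathrm T}x\to-\infty$. □

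## 6 Conclusion

For stable finite-dimensional linear loops with one unconstrained override input, exact safety with bounded signals is achievable without a model precisely when it is achievable with one, provided the safe input direction is known. The deciding condition involves the transfer functions only on the nonnegative real axis. One override covers all such loops and attains the optimal worst-case exponent of peak effort. It also protects adaptive backstepping loops of polynomial growth, and a variant regulates unknown unstable single-output plants without overshoot. Several override inputs, input saturation and designs with moderate transients remain open.

## Appendix A: Proof of Lemma 4

Decrease $\sigma$ so that $\sigma\le\sigma'$, and use Lemma 2 with this value. Constants may now depend on $T$ and $M$.

Suppose infinitely many alarms occur, and take a release with large counter $k\ge T$. Its starting time and initial clock value are both at least $k$. Shift time so that it starts at $0$, and let it end at $t^*$. The interval $[-T,0]$ lies in $Q_k$, and $v$ is constant there.

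Let $e(t)=m(t)-\delta$. This function is positive and nonincreasing, and $e(0)>\eta$ by (14). Put $e_l=e(\min\{lT,t^*\})$ and $\alpha=\exp(-\sigma T/2)$.

Fix $l\ge0$ with $lT<t^*$. For $lT\le t\le\min\{(l+1)T,t^*\}$ we have $h(t-T)\ge\delta+e_l$. Therefore
$$e_l-e_{l+1}\le\max_i\sup_t|h_i(t)-h_i(t-T)|, \tag{27}$$
where the supremum runs over these $t$.

By (12), $|\dot v|\le e(t)/k$, and by Lemma 2, $Y(-T)\le\epsilon_k$. For $(l-1)T\le t<\min\{(l+1)T,t^*\}$, this gives
$$Y(t)\le\epsilon_k\alpha^{2l}+\frac Tk\sum_{p=0}^l\alpha^{2(l-p-2)}e_p .$$
Combining this with (27), (7) and (16), we obtain numbers $\epsilon_k'\to0$ such that
$$e_l-e_{l+1}\le\epsilon_k'\alpha^{2l}+\frac Ck\sum_{p=0}^l\alpha^{2(l-p)}e_p. \tag{28}$$

We prove by induction that $e_{l+1}\ge\alpha e_l$. If this holds for all smaller indices, then $e_p\le\alpha^{p-l}e_l$ for $p\le l$, and $\eta\alpha^l\le e_l$. Substitution in (28) gives
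$$e_{l+1}\ge(1-\vartheta_l)e_l,\qquad \vartheta_l=\frac{\epsilon_k'}\eta\alpha^l+\frac C{k(1-\alpha)} .$$
For large $k$, we have $\vartheta_l\le\min\{1-\alpha,1/2\}$ for every $l$. This closes the induction.

Multiply these inequalities for $0\le l<\lceil t^*/T\rceil$ and use $1-\vartheta_l\ge\exp(-2\vartheta_l)$. For large $k$,
$$e(t^*)\ge\eta\exp(-1-Ct^*/k).$$
On the other hand, the alarm condition (13) gives
$$e(t^*)\le\eta\exp\big(-\sqrt k-t^*/\sqrt k\big).$$
The two bounds are incompatible once $\sqrt k>\max\{1,C\}$. □
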